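# Gradient-Consensus over Directed Graphs: A Short Proof of Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `GradConsensus` algorithm of Khatana, Saraswat, Patel and Salapaka minimizes a sum $f=\sum_i f_i$ over a directed graph by alternating local gradient steps with approximate consensus. It converges R-linearly when $f$ is strongly convex. When $f$ is only convex, the objective residual decreases Q-linearly down to the level of the consensus tolerance. We give a short, self-contained proof of both results and of their communication bounds. All agents land in one small ball around a centralized gradient step, and each rate then follows from a scalar linear recursion. No bound on the gradients is assumed, which lowers the communication bound in the general convex case from $O(k^2)$ to $O(k\log k)$. Two of the originally stated constants are false at extreme parameter values. We correct them and show that the corrections have the right order.

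## 1 Introduction

Let $n\ge2$ agents, communicating along the edges of a directed graph, cooperate to solve

$$\operatorname*{minimize}_{x\in\mathbb R^p}\ f(x)=\sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ knows the convex function $f_i$. In the `GradConsensus` algorithm [1], every agent takes a gradient step, and the network then runs push-sum [2] until the estimates agree to a prescribed tolerance. The main results of [1] are its Theorem 3.1, for convex $f$, and its Theorem 3.2, for strongly convex $f$. Their proofs use:

- the push-sum estimate of [3] and termination results from [4], [5];
- two inductions on the growth of the iterates;
- two co-coercivity inequalities from [6];
- in the convex case, a chain of Young inequalities leading to a quadratic recursion.

Related schemes have been analyzed for doubly stochastic weights. The works [7], [8], like [1], treat the network average as an inexact gradient iteration. The authors of [9] and [10] couple the optimization and consensus errors through products of $2\times2$ matrices, and [9] covers convex objectives without bounded gradients. The closest analysis to ours is [11], for strongly convex $f$. It prescribes the consensus accuracy, bounds the iterates through co-coercivity and Young inequalities, and counts communication afterwards. We follow the same order. Centralized methods with summable or geometric errors are treated in [12], [13].

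The contributions of this article are the following.

1. One scalar recursion for the distance of the worst agent gives the strongly convex rate and the boundedness needed in the convex case. It also gives the communication complexity in both cases, so the two growth inductions and the bounded-gradient assumption disappear.
2. We use a descent inequality that is *linear* in the gradient norm (Lemma 3.2(b)). It reduces the convex theorem, which has the longest proof in [1], to one displayed line. This is the main simplification, and we have not seen it used elsewhere.
3. No consensus theorem or co-coercivity inequality is cited. One elementary estimate controls both push-sum and its stopping test.
4. We obtain the constants of [1], or better ones, for steps $\hat\alpha\le1/L_f$ in the convex case and for tolerance ratios $\mu\ge1/2$ in the strongly convex case. For the remaining parameters we prove the same conclusions with an explicit extra factor, whose order is unavoidable. The only exclusion is the convex case with $\hat\alpha=2/L_f$, where the conclusion is false.

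Section 2 describes the algorithm and analyzes its consensus step. Section 3 proves the two theorems. Section 4 gives the counterexample, and Section 5 concludes. The Appendix matches our communication bounds with the explicit formulas of [1].

### 1.1 Definitions and Notations

**Definition 1** (Primitive Column-Stochastic Matrix). A nonnegative square matrix is column-stochastic if each column sums to one. It is primitive if one of its powers has only positive entries.

**Definition 2** (Lipschitz Differentiability). A function is Lipschitz differentiable with constant $L$ if its gradient is $L$-Lipschitz. Integration along a segment then gives

$$f(y)-f(x)\le\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{2}$$

**Definition 3** (Convexity Parameter). A differentiable $f$ has convexity parameter $\sigma\ge0$ if $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y$. It is strongly convex if this holds with $\sigma>0$.

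Norms are Euclidean, and $\log^+t=\log\max\{1,t\}$. The integer $\mathbf D$ is an upper bound on the diameter of the graph. If $v^1,\dots,v^n$ have mean $\bar v$ and lie within distance $B$ of a point $c$, then

$$\frac1n\sum_i\|v^i-\bar v\|\le\Big(\frac1n\sum_i\|v^i-\bar v\|^2\Big)^{1/2}\le\Big(\frac1n\sum_i\|v^i-c\|^2\Big)^{1/2}\le B.\tag{3}$$

## 2 The Optimize then Agree Scheme

### 2.1 The $\varepsilon$-`Consensus` Protocol

**Assumption 1.** The graph is strongly connected, and its weight matrix $\mathbf P=[p_{ij}]$ is primitive and column-stochastic.

Fix $m$ such that $\mathbf P^m$ is positive. Let $\delta\in(0,\frac12]$ be the smallest entry of $\mathbf P^m$, and put $\lambda=(1-\delta)^{1/m}$.

Given inputs $z^1,\dots,z^n$ with mean $\bar z$, the agents start from $s^j(0)=z^j$ and $t_j(0)=1$, and compute

$$s^j(\ell+1)=\sum_ip_{ji}s^i(\ell),\qquad t_j(\ell+1)=\sum_ip_{ji}t_i(\ell),\qquad r^j(\ell)=\frac{s^j(\ell)}{t_j(\ell)}.$$

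Rounds are grouped into blocks of length $\mathbf D$. During a block, the agents also relay the coordinatewise maxima and minima of the ratios $r^j$ held at its start. At the end of the block, all of them therefore know the smallest axis-parallel box containing those ratios. If its diagonal is shorter than $\varepsilon$, they stop and output their current ratios.

**Lemma 2.1.** *Let Assumption 1 hold, let the inputs lie in a ball of radius $B$, and put*

$$N(B,\varepsilon)=\left\lceil\frac{\log^+\!\big(8nB/(\delta\varepsilon)\big)}{-\log\lambda}\right\rceil.$$

*From round $N(B,\varepsilon)$ on, every ratio is within $\varepsilon$ of $\bar z$. The protocol stops before round $N(B,\varepsilon)+2\mathbf D$, and every output is within $\varepsilon$ of $\bar z$.*

**Proof.** First, $t_j(\ell)=\sum_i[\mathbf P^\ell]_{ji}\ge[\mathbf P^\ell\mathbf P^m]_{j1}=[\mathbf P^m\mathbf P^\ell]_{j1}\ge\delta$.

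The vectors $y^j=s^j-t_j\bar z$ evolve under $\mathbf P$ and sum to zero. By (3), initially $\sum_j\|y^j\|\le nB$. A nonnegative matrix with column sums $c$ multiplies this sum by at most $c$. On families that sum to zero, $\mathbf P^m$ acts as $\mathbf P^m-\delta\mathbf 1\mathbf 1^\top$, which is nonnegative with column sums $1-n\delta\le1-\delta$. Hence

$$\sum_j\|r^j(\ell)-\bar z\|=\sum_j\frac{\|y^j(\ell)\|}{t_j(\ell)}\le\frac{nB}{\delta}(1-\delta)^{\lfloor\ell/m\rfloor}\le\frac{2nB}{\delta}\lambda^\ell.\tag{4}$$

This is less than $\varepsilon$ for $\ell\ge N(B,\varepsilon)$.

The side of the box in coordinate $d$ is at most $\sum_j|r^j_d-\bar z_d|$, so its diagonal is at most the left side of (4). This gives the stopping time. Finally,

$$\bar z=\sum_i\frac{t_i(\ell)}n\,r^i(\ell),\qquad r^j(\ell+1)=\sum_i\frac{p_{ji}t_i(\ell)}{t_j(\ell+1)}\,r^i(\ell)$$

are convex combinations. Thus the box that passes the test contains $\bar z$ and all later ratios. ∎

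**Remark 1.** Subtracting $\delta\mathbf 1\mathbf 1^\top$ is Doeblin's classical argument for Markov chains (see [14]). The stopping test and the nesting of the boxes come from [4], [5].

### 2.2 The `GradConsensus` Algorithm

Choose a step size $\alpha>0$ and tolerances $\varepsilon(k)\in(0,1)$ for $k\ge1$. Starting from $x^i(0)=0$, iteration $k$ computes

$$z^i(k)=x^i(k-1)-\alpha\nabla f_i(x^i(k-1)).$$

It then takes $x^i(k)$ to be the output of $\varepsilon(k)$-`Consensus` on these inputs. Write $\hat x(k)$ and $\hat z(k)$ for the network means, and set $z^i(0)=0$ and $\varepsilon(0)=0$. Lemma 2.1 gives

$$\|x^i(k)-\hat z(k)\|\le\varepsilon(k)\qquad\text{for all }i\text{ and all }k\ge0.\tag{5}$$

As in [1], $\mathcal K$ denotes the total number of consensus rounds needed to reach the prescribed accuracies in the first $k$ iterations. By Lemma 2.1, also counting the rounds spent on detection adds less than $2\mathbf Dk$ to the bounds of Section 3.

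## 3 Convergence Analysis

### 3.1 Supporting Lemmas

**Assumption 2.** Problem (1) has a minimizer $x^*$, with value $f^*$.

**Assumption 3.** Each $f_i$ is convex and Lipschitz differentiable with constant $L_{f_i}>0$.

Assumptions 1–3 hold throughout this section. Put $L_f=\sum_iL_{f_i}$, $L_h=\max_iL_{f_i}$, $\hat\alpha=\alpha/n$ and $\kappa=\alpha L_h$. Let $\sigma\in[0,L_f]$ be a convexity parameter of $f$, with $\sigma=0$ in the merely convex case. We suppose that $\hat\alpha\le2/(\sigma+L_f)$ and define

$$T(x)=x-\hat\alpha\nabla f(x),\qquad q=1-\hat\alpha\sigma,\qquad b=\min\{\hat\alpha,\ 2/L_f-\hat\alpha\}.$$

The two errors to be estimated are

$$E(k)=\max_i\|x^i(k)-x^*\|,\qquad\hat r(k)=f(\hat x(k))-f^*.$$

The first lemma places all the agents in one ball.

**Lemma 3.1.** *Every $x^i(k+1)$, and hence also $\hat x(k+1)$, lies within $\varepsilon(k+1)+\kappa\varepsilon(k)$ of $T(\hat x(k))$.*

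**Proof.** By (3) and (5),

$$\|\hat z(k+1)-T(\hat x(k))\|=\Big\|\frac\alpha n\sum_i\big[\nabla f_i(\hat x(k))-\nabla f_i(x^i(k))\big]\Big\|\le\kappa\varepsilon(k).$$

Now apply (5) at $k+1$. ∎

The second lemma describes any point of such a ball.

**Lemma 3.2.** *Suppose that $\|y-T(x)\|\le\omega$. Then*

*(a) $\|y-x^*\|\le q\|x-x^*\|+\omega$;*

*(b) $f(y)\le f(x)-\omega\|\nabla f(x)\|+\omega^2/b$, provided $b>0$.*

**Proof.** (a) Since $T(x^*)=x^*$, it suffices to show that $T$ is $q$-Lipschitz. If $f$ is $C^2$, the Jacobian of $T$ is symmetric with spectrum in $[1-\hat\alpha L_f,\,1-\hat\alpha\sigma]\subseteq[-q,q]$, which proves this. For general $f$, convolve with a smooth, compactly supported probability density. This preserves $\sigma$ and $L_f$, and the gradients converge pointwise as the support shrinks to the origin.

(b) Put $g=\nabla f(x)$ and $w=b\|g\|-\omega$. Since $|1-\hat\alpha L_f|=1-bL_f$,

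$$\|g+L_f(y-x)\|=\|(1-\hat\alpha L_f)g+L_f(y-T(x))\|\le\|g\|-L_fw.$$

Complete the square in (2) and use $L_f\le1/b$:

$$f(y)-f(x)\le\frac{\|g+L_f(y-x)\|^2-\|g\|^2}{2L_f}\le-w\|g\|+\frac{w^2}b=-\omega\|g\|+\frac{\omega^2}b.\qquad∎$$

**Remark 2.** Part (a) is the classical contraction property of a gradient step [15], also used in [10]. For $\hat\alpha=1/L_f$, the usual form of (b) is quadratic in $\|g\|$; see [13].

Because $\|\hat x(k)-x^*\|\le E(k)$, Lemmas 3.1 and 3.2(a) give

$$E(k+1)\le qE(k)+\varepsilon(k+1)+\kappa\varepsilon(k).\tag{6}$$

As $q\le1$, it follows that

$$E(k)\le R:=E(0)+(1+\kappa)\sum_{u\ge1}\varepsilon(u).\tag{7}$$

**Lemma 3.3.** *If the tolerances are summable, then $h=\sup_{i,k}\|\nabla f_i(x^i(k))\|$ is finite, and*

$$\mathcal K\le\sum_{u=1}^kN\big(\varepsilon(u-1)+\alpha h,\ \varepsilon(u)\big)=O\Big(k+\sum_{u=1}^k\log\frac1{\varepsilon(u)}\Big).\tag{8}$$

**Proof.** By (7), $h\le\max_i\|\nabla f_i(x^*)\|+L_hR$. By (5), all $z^i(u)$ lie within $\varepsilon(u-1)+\alpha h$ of $\hat z(u-1)$. Apply Lemma 2.1. ∎

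### 3.2 Convergence for Convex $f$

**Theorem 3.1.** *Let Assumptions 1–3 hold, let $\hat\alpha<2/L_f$, and let $\varepsilon(k)=\varepsilon_0/k^{1+\eta}$ for $k\ge1$, where $\varepsilon_0,\eta\in(0,1)$. With $\zeta$ the Riemann zeta function, put*

$$\omega=(1+\kappa)\varepsilon_0,\qquad R=E(0)+\omega\,\zeta(1+\eta),\qquad\tau=\frac{2R\omega}b,\qquad\beta=1-\frac\omega{2R}\in(0,1).$$

*Then $\mathcal K=O(k\log k)$, and*

$$\hat r(k+1)\le\beta\max\{\hat r(k),\tau\}\qquad\text{for all }k\ge0.\tag{9}$$

*In particular, whenever $\hat r(k)>\tau$, we have $\hat r(k+1)\le\beta\hat r(k)$ and $\hat r(k)\le\beta^k\hat r(0)$.*

**Proof.** Convexity and (7) give $\hat r(k)\le R\|\nabla f(\hat x(k))\|$. The radius in Lemma 3.1 is at most $\omega$, so Lemma 3.2(b) yields

$$\hat r(k+1)\le\Big(1-\frac\omega R\Big)\hat r(k)+\frac\omega{2R}\,\tau.$$

The two coefficients are nonnegative and sum to $\beta$, which proves (9). By (9), a residual that is at most $\tau$ never exceeds $\tau$ again. So if $\hat r(k)>\tau$, every earlier step contracted the residual by the factor $\beta$. The bound on $\mathcal K$ is (8). ∎

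**Remark 3.** Theorem 3.1 of [1] has the threshold and ratio

$$\tau'=\frac{2\mathbf e\,\varepsilon_0}{\hat\alpha}\sqrt{4\kappa^2+\hat\alpha L_f+2},\qquad\beta'=1-\frac{\kappa\varepsilon_0}{4\mathbf e},$$

where $\mathbf e=E(0)+(2\kappa\varepsilon_0+1)\zeta(1+\eta)$. Since $R\le\mathbf e$ and $(1+\kappa)^2\le2+2\kappa^2$, we have

$$\beta\le\beta',\qquad\tau\le(\hat\alpha/b)\,\tau'.$$

For $\hat\alpha\le1/L_f$ the factor $\hat\alpha/b$ equals one, so the original statement follows with its own constants. Section 4 shows that a factor of this order is necessary as $\hat\alpha$ approaches $2/L_f$.

**Remark 4.** Lemma 3.1 covers every agent, so the right side of (9) also bounds each $f(x^i(k+1))-f^*$. As in [1], $1-\beta$ is of order $\varepsilon_0$, so a lower threshold comes with a slower rate.

### 3.3 Convergence for Strongly Convex $f$

**Assumption 4.** The sum $f$ is strongly convex with parameter $\sigma>0$.

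**Theorem 3.2.** *Let Assumptions 1–4 hold, let $\hat\alpha\le2/(\sigma+L_f)$, and let $\varepsilon(k)=\mu^k$ for $k\ge1$, where $\mu\in(0,1)$. Then $\mathcal K=O(k^2)$. If $\mu>q$, then for all $i$ and $k$,*

$$\|x^i(k)-x^*\|\le C\mu^k,\qquad C=\max\Big\{E(0),\ \frac{\mu+\kappa}{\mu-q}\Big\}.$$

*If $\mu=q$, the same bound holds with $E(0)+k(1+\kappa/\mu)$ in place of $C$. In both cases the convergence is R-linear.*

**Proof.** By (6), $E(k+1)\le qE(k)+(\mu+\kappa)\mu^k$. If $\mu>q$, the claim follows by induction, because $qC+\mu+\kappa\le\mu C$. If $\mu=q$, each step increases $E(k)/\mu^k$ by at most $1+\kappa/\mu$. The bound on $\mathcal K$ is (8). ∎

**Remark 5.** Theorem 3.2 of [1] takes $\mu\ge\rho$, where $\rho^2=1-2\hat\alpha\sigma L_f/(\sigma+L_f)$. Our range contains this one, since

$$\rho^2-q^2=\hat\alpha\sigma^2\Big(\frac2{\sigma+L_f}-\hat\alpha\Big)\ge0.$$

The constant in [1] is $C'=E(0)+(2\kappa+1)\frac\mu{\mu-\rho}+1$, which is infinite at $\mu=\rho$. Comparing $\mu+\kappa$ with $(2\kappa+1)\mu$ gives

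$$C\le\max\{1,\ 1/(2\mu)\}\,C'.$$

Thus $C\le C'$ for $\mu\ge1/2$. This covers every $\mu\ge\rho$ when $L_f\ge3\sigma$. Section 4 shows that a factor of order $1/\mu$ is necessary for small $\mu$.

## 4 A Two-Agent Example

One example explains both departures from the constants of [1]. Take $n=2$, $p=1$, $\mathbf D=1$, $\hat\alpha\in[\frac14,\frac12]$, and

$$\mathbf P=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad f_1(x)=\tfrac12(x+1)^2,\qquad f_2=3f_1.$$

Here $x^*=-1$, $\sigma=L_f=4$ and $L_h=3$. Each consensus round preserves the mean and halves the gap between the agents. In the first iteration the gap starts at $4\hat\alpha>\varepsilon(1)$, and the protocol stops one round after it falls below $\varepsilon(1)$. Hence $\Delta=x^1(1)-x^2(1)$ lies in $[\varepsilon(1)/4,\ \varepsilon(1)/2)$.

With $\hat e(k)=\hat x(k)-x^*$, we have $\hat r(k)=2\hat e(k)^2$ and

$$\hat e(0)=1,\qquad\hat e(1)=1-4\hat\alpha,\qquad\hat e(2)=(1-4\hat\alpha)^2+\hat\alpha\Delta.$$

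**Steps near $2/L_f$.** Use the tolerances of Theorem 3.1, and let $\hat\alpha=\frac12-b$ with $0\le b\le\varepsilon_0/200$. Then $\hat e(2)\ge1-8b+\varepsilon_0/16>1$, so

$$\hat r(2)>\hat r(0)\ge\hat r(1)>1.$$

On the other hand, $\tau'\to0$ as $\varepsilon_0\to0$ with $\eta$ fixed. Theorem 3.1 of [1] therefore fails, as stated, both at and just below $\hat\alpha=2/L_f$. At $b=\varepsilon_0/200$, any valid threshold must exceed $1=\varepsilon_0/(200b)$, so the order $\varepsilon_0/b$ of $\tau$ is necessary. All points used lie in $[-3,3]$. Extending the $f_i$ affinely outside that interval gives the same counterexample with bounded gradients.

**Small $\mu$.** Use the tolerances of Theorem 3.2, and let $\hat\alpha=\frac14$. Then $\rho=0$ and $C'=6$, while $E(2)\ge\hat e(2)\ge\mu/16$. Any valid constant is therefore at least $1/(16\mu)$, and $C'$ fails for $\mu<1/96$.

We do not determine the exact parameter values at which $\tau'$ and $C'$ begin to fail.

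## 5 Conclusion

After each iteration of `GradConsensus`, all agents lie in a small ball around a centralized gradient step. A linear bound on the distance to a minimizer over this ball gives the R-linear rate and the communication cost. A linear bound on the objective over the same ball gives the Q-linear rate. The graph enters only through Lemma 2.1.

## 6 Appendix

This appendix checks that the explicit communication formulas of [1] also follow. It is not needed for Theorems 3.1 and 3.2. With the sums started at $1$ and the terms rounded up to nonnegative integers, those formulas read $\mathcal K\le\sum_{u=1}^kN(B(u),\varepsilon(u))$.

**Convex case.** Here $B(u)=\varepsilon_0\zeta(1+\eta)+\alpha uh_m$, where $h_m$ is the global gradient bound assumed in [1]. This is at least the radius $\varepsilon(u-1)+\alpha h$ in (8).

**Strongly convex case.** Put $\gamma=1+\kappa$ and $L_0=\max_i\|\nabla f_i(0)\|$. Here

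$$B(u)=\gamma^u\Big(\frac\gamma{\gamma-\mu}+\frac{L_0}{L_h}\Big).$$

Theorem 3.2 of [1] prints $\alpha L_0/(nL_h)$ for the last term. We read this as a misprint, since its Lemma 6.1 gives $\alpha L_0/(\gamma-1)=L_0/L_h$.

Let $Z(u)=\max_i\|z^i(u)\|+L_0/L_h$. From $\|z^i(u+1)\|\le\gamma\|x^i(u)\|+\alpha L_0$ and (5), we get $Z(u+1)\le\gamma(Z(u)+\mu^u)$. Hence $Z(u)\le B(u)$, and Lemma 2.1 applies. This radius grows exponentially, whereas the radius in (8) stays bounded.

**Graph parameters.** For equal out-degree weights, the diagonal and edge weights are at least $1/n$. Taking $m=n-1$ gives $\delta\ge n^{1-n}$ and $\lambda\le1-\delta/m\le1-n^{-n}$, which implies the bounds quoted in [1]. For general weights, which may be arbitrarily small, no bound depending only on $n$ is possible.

The bounds on $\mathcal K$ also hold for any other pair $(\delta,\lambda)$ that satisfies the estimate used in [1],

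$$\|r^j(\ell)-\bar z\|\le\frac{8\sqrt n\,\lambda^\ell}{\delta}\Big(\sum_i\|z^i\|^2\Big)^{1/2}.$$

Indeed, translating all inputs leaves the left side unchanged, so the right side may be replaced by $8nB\lambda^\ell/\delta$.
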